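# Exact Subspace Attractivity Analysis for Quantum Systems in One Vacuum Field with Analytic Memory and Positive Non-Rational Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a finite-dimensional system with Hamiltonian $H$, coupled through one operator $L$ to a vacuum bosonic field with memory kernel $\gamma$. No Born, Markov or weak-coupling approximation is made. We assume that $\gamma$ is analytic on $[0,\infty)$ with integrable decay bounds, and that its spectral density is non-rational and has a positive power-law lower bound on the whole frequency axis. Under these assumptions we find a necessary and sufficient algebraic condition for a subspace to attract all states. The subspace must contain every dark state, and every subspace that reduces $H$ and $L$ and contains no dark state. The kernel enters only through $\int_0^\infty\gamma$. It follows that every single-channel Markovian scheme for preparing dark states still converges for such kernels, whatever the memory time, whereas an irreducible system without dark states has no proper attracting subspace. Examples show that memory can both destroy and create attractivity, and that the criterion fails for a Lorentzian spectrum.

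## I. Introduction

Resetting a qubit, preparing an entangled state and returning a register to its code space are basic tasks in quantum information processing. Each can be performed by coupling the system to an environment that drives every initial state into a chosen subspace. In the language of control theory, this is the subspace stabilization problem.

For Lindblad equations the problem is well understood. Ticozzi and Viola formulated it in terms of invariance and attractivity and obtained algebraic conditions [1, 2]. Related criteria for pure steady states, or dark states, appear in [3, 4].

Many environments, however, have memory. Zhang, Liu, Dong, Feng and Pan [5] posed the problem for systems specified by a triple $(H,L,\gamma)$. They worked with a time-convolution master equation obtained by a Born approximation [6], and assumed its complete positivity. They characterized invariance and gave a sufficient Lyapunov condition for attractivity. They also asked whether memory produces dynamical properties that Markovian systems lack.

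Other results concern time-local master equations [7], linear systems [8], and excitation-conserving finite systems cooled through a subsystem [9]. For microscopic models, relaxation to the ground state is known at weak coupling [10]. For massive fields, asymptotic completeness holds at any coupling in terms of the bound states of the total Hamiltonian [11]. For pseudomodes at positive temperature, a trivial commutant implies that there is at most one steady state [12]. Memory is also known to change steady states [13, 14]. To our knowledge, no earlier result decides from general $H$ and $L$ which subspaces attract the exact dynamics.

We give such a criterion for one vacuum field whose kernel satisfies assumptions (K1)–(K3) below. These require analyticity and decay of $\gamma$, and a strictly positive, non-rational spectral density with power-law tails. Put $\Gamma=\int_0^\infty\gamma$, and call a common eigenvector of $L$ and $H-i\Gamma L^\dagger L$ a dark state. We prove that the smallest attracting subspace is

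$$\mathcal H_D\oplus\mathcal H_B .$$

Here $\mathcal H_D$ is the span of the dark states, and $\mathcal H_B$ is the largest subspace orthogonal to $\mathcal H_D$ that is preserved by $H$, $L$ and $L^\dagger$. The matrices $H$ and $L$, the coupling strength and the memory time are arbitrary. No excitation number needs to be conserved.

The proof studies the polynomial relations between system and field that hold as $t\to\infty$. Its bookkeeping is that of the hierarchy of pure states [15], and it splits off the outgoing field as Jakšić and Pillet did for classical systems [16]. The main new step is algebraic: when the spectrum is not rational, every such relation forces a dark state or a reducing subspace.

Section II introduces the model. Section III treats invariance, and Section IV proves the attractivity criterion. Section V gives three examples, and Section VI concludes.

## II. Non-Markovian System Model

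Let $\mathcal H=\mathbb C^d$, let $H=H^\dagger$, and let $L$ be any $d\times d$ matrix. The kernel satisfies $\gamma(-t)=\overline{\gamma(t)}$, and its spectral density is $J(\omega)=\int_{\mathbb R}\gamma(t)e^{i\omega t}dt$. We assume throughout:

**(K1)** $\gamma$ is smooth on $[0,\infty)$, and $\int_0^\infty(1+t)|\gamma^{(k)}(t)|\,dt\le C^{k+1}k!$ for some $C$ and all $k\ge0$.

**(K2)** $J(\omega)\ge c(1+\omega^2)^{-n}$ on $\mathbb R$ for some $c>0$ and some $n$.

**(K3)** $J$ is not a rational function.

By (K1), $\gamma$ is real analytic on $[0,\infty)$. By (K3), its derivatives on $[0,\infty)$ are linearly independent, since a linear relation would make $\gamma$ an exponential polynomial. Examples, with arbitrary positive parameters and $\nu>2$, are

$$\gamma(t)=g^2(1+\kappa|t|)^{-\nu},\qquad \gamma(t)=g^2e^{-\kappa|t|-\epsilon t^2}.$$

For both, (K1) follows from Cauchy's estimate, and (K2) holds because $J$ is a positive mixture of Lorentzians.

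We realize the field through a standard Wiener–Hopf factorization.

**Lemma 1.** *There is a bounded function $h$ supported in $[0,\infty)$ such that $\int(1+x)|h(x)|\,dx<\infty$ and*
$$\gamma(t)=\int\overline{h(x)}\,h(x+t)\,dx.$$
*Moreover, the convolutions $h*k$ with $k\in C_c(0,\infty)$ are dense in $L^1(0,\infty)$.*

*Proof.* By (K2), some derivative of $\gamma$ jumps at $0$. If $j$ is the lowest such order, integration by parts gives $\omega^{j+1}J(\omega)\to c_1\ne0$ as $|\omega|\to\infty$. Positivity forces $j+1=2m$ and $c_1>0$.

Let $\mathcal W$ be the convolution algebra $L^1(\mathbb R,(1+|t|)dt)$ with a unit $\mathbf 1$ adjoined. Then $(1+\omega^2)^mJ$ is the Fourier transform of an element of $\mathcal W$, and it is positive on $\mathbb R\cup\{\infty\}$. By the Wiener–Lévy theorem [17], its real logarithm is also the transform of some $c_2\mathbf 1+k_0\in\mathcal W$.

Let $\mu$ be the convolution exponential of $c_2\mathbf 1/2+k_0 1_{t>0}$. Both $\mu$ and $\mu^{-1}$ are supported in $[0,\infty)$, and $|\hat\mu|^2=(1+\omega^2)^mJ$. The function
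$$h=\mu*\big(1_{t>0}\,t^{m-1}e^{-t}/(m-1)!\big)$$
satisfies $|\hat h|^2=J$ and the stated bounds. Finally, each $f\in C_c^\infty(0,\infty)$ equals $h*k$ with $k=\mu^{-1}*(1+d/dt)^mf\in L^1(0,\infty)$. Approximating $k$ in $L^1$ proves density. ∎

In particular, $\vartheta(x)=\int_x^\infty|h|$ belongs to $L^2(0,\infty)$.

Let $\mathcal F$ be the bosonic Fock space over $L^2(\mathbb R)$, with vacuum $\Omega$ and $[a(\psi),a^\dagger(\psi')]=\langle\psi,\psi'\rangle$. Write $\psi_t=\psi(\cdot-t)$ and $b(t)=a(h_t)$. Then $[b(t),b^\dagger(s)]=\gamma(t-s)$. The exact dynamics is

$$i\,\partial_tU(t,s)=\big(H+Lb^\dagger(t)+L^\dagger b(t)\big)U(t,s),\qquad U(s,s)=1,\tag{1}$$

$$\rho(t)=\operatorname{tr}_{\mathcal F}\big[U(t,0)\,(\rho(0)\otimes|\Omega\rangle\langle\Omega|)\,U(0,t)\big].\tag{2}$$

By Wick's theorem, (2) depends on the field only through $\gamma$.

The Dyson series for (1) converges on finite-particle vectors. It defines a unitary propagator that preserves the common domain of all powers of the number operator. On that domain, differentiating $U(t,\tau)a(\psi)U(\tau,s)$ in $\tau$ gives the usual pull-through formula

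$$a(\psi)U(t,s)=U(t,s)a(\psi)-i\int_s^t\langle\psi,h_\tau\rangle\,U(t,\tau)LU(\tau,s)\,d\tau.\tag{3}$$

We have $\mathcal F=\mathcal F_{(-\infty,s)}\otimes\mathcal F_{[s,\infty)}$. For $t\ge s$, the operator $U(t,s)$ acts trivially on the first factor, which is the outgoing field.

Put $\Gamma=\int_0^\infty\gamma$, so that $\operatorname{Re}\Gamma=J(0)/2>0$, and put $H_{\rm eff}=H-i\Gamma L^\dagger L$. The Markov approximation of (2), used only for comparison, is

$$\dot\rho=-i(H_{\rm eff}\,\rho-\rho H_{\rm eff}^\dagger)+2\operatorname{Re}\Gamma\,L\rho L^\dagger.\tag{4}$$

## III. Subspace Invariance

This section collects the facts about invariance that are needed for stabilization.

**Definition 1 (Subspace Invariance).** A subspace $\mathcal H_S\subset\mathcal H$ is *invariant* if, whenever $\rho(0)$ is supported in $\mathcal H_S$, so is $\rho(t)$ for all $t\ge0$.

**Definition 2.** A subspace is *reducing* if it is preserved by $H$, $L$ and $L^\dagger$. A nonzero vector $\varphi$ is a *dark state*, with eigenvalues $(\lambda,E)$, if $L\varphi=\lambda\varphi$ and $H_{\rm eff}\varphi=E\varphi$.

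Reducing subspaces are invariant, and dark states are stationary for (4). The dark states with $\lambda=0$ are the eigenvectors of $H$ in $\ker L$.

**Lemma 2.** *Every dark state has $\operatorname{Im}E=-|\lambda|^2\operatorname{Re}\Gamma$. Dark states with different pairs $(\lambda,E)$ are orthogonal.*

*Proof.* Taking matrix elements of $H_{\rm eff}-H_{\rm eff}^\dagger=-2i\operatorname{Re}\Gamma\,L^\dagger L$ gives
$$\big(E-\overline{E'}+2i\operatorname{Re}\Gamma\,\overline{\lambda'}\lambda\big)\langle\varphi',\varphi\rangle=0.$$
The case $\varphi'=\varphi$ proves the first claim. The bracket then has imaginary part $-|\lambda-\lambda'|^2\operatorname{Re}\Gamma$, and it equals $E-E'$ if $\lambda=\lambda'$. ∎

**Theorem 1 (Subspace Invariance).** *If $\mathcal H_S$ is invariant under (2), then it is preserved by $H$, $L$ and $L^\dagger L$. A subspace spanned by dark states is invariant if and only if it is preserved by $H$.*

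*Proof.* **Necessity.** Let $v\in\mathcal H_S$, $u\perp\mathcal H_S$ and $\Psi(t)=U(t,0)(v\otimes\Omega)$. Then $u^\dagger\Psi(t)=0$. Differentiating at $t=0$ gives $u^\dagger Hv=u^\dagger Lv=0$. Differentiating at general $t$ now gives $u^\dagger L^\dagger b(t)\Psi(t)=0$. By (3),
$$b(t)\Psi(t)=-it\gamma(0)Lv\otimes\Omega+o(t).$$
Hence $u^\dagger L^\dagger Lv=0$.

**Sufficiency.** Suppose that $\mathcal H_S$ is spanned by dark states and preserved by $H$. It is also preserved by $H_{\rm eff}$, hence by $L^\dagger L$. By Lemma 2 it has an orthonormal basis of dark states $\varphi_j$.

If $\lambda_j=0$, then $U(t,0)(\varphi_j\otimes\Omega)=e^{-iE_jt}\varphi_j\otimes\Omega$. If $\lambda_j\ne0$, then $L^\dagger\varphi_j\in\mathcal H_S$. Expanding in the basis gives $L^\dagger\varphi_j=\overline{\lambda_j}\varphi_j$, so $\mathbb C\varphi_j$ is reducing. In both cases $U(t,0)(\varphi_j\otimes\Omega)\in\varphi_j\otimes\mathcal F$. ∎

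The three necessary conditions agree with those found in [5] for the Born equation.

A dark state with $\lambda\neq0$ need not be invariant when the field starts in the vacuum. It becomes invariant when accompanied by the right coherent state. Write $e(g)=e^{a^\dagger(g)}\Omega$, and define
$$g^\lambda(x)=-i\lambda\,1_{x\ge0}\int_x^\infty h .$$
This function lies in $L^2$. Let $\Pi^\lambda_t$ be the projection of $\mathcal F$ onto $\mathcal F_{(-\infty,t)}\otimes e(g^\lambda_t)$.

**Lemma 3.** *For a dark state $\varphi$ and $t\ge s$,*
$$U(t,s)\big(\varphi\otimes e(g^\lambda_s)\big)=e^{-iE(t-s)}\,\varphi\otimes e\Big(g_s^\lambda-i\lambda\int_s^th_\tau\,d\tau\Big).\tag{5}$$
*Consequently, the spaces $\mathcal G_\varphi(t)=\varphi\otimes\operatorname{ran}\Pi^\lambda_t$ satisfy $U(t,s)\mathcal G_\varphi(s)\subset\mathcal G_\varphi(t)$.*

*Proof.* The amplitude on the right of (5) equals $g_t^\lambda$ on $[t,\infty)$. Thus $b(t)$ acts on its coherent vector as $\langle h,g^\lambda\rangle=-i\lambda\Gamma$, while $i\partial_t$ acts on it as $\lambda b^\dagger(t)$. Since $(H-i\lambda\Gamma L^\dagger)\varphi=E\varphi$, the right side solves (1). The inclusion follows because $U(t,s)$ acts trivially on $\mathcal F_{(-\infty,s)}$. ∎

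## IV. Subspace Attractivity

**Definition 3 (Subspace Attractivity).** A subspace $\mathcal H_S$, with projection $P_S$, is *attracting* if $\operatorname{tr}(P_S\rho(t))\to1$ for every $\rho(0)$. As in [5], it is *attractive* if it is both attracting and invariant.

We first describe the relations that a trajectory can satisfy at long times. Let $\mathcal P$ be the symmetric algebra of $L^1(0,\infty)$. Its elements are polynomials whose linear variables are functions. Products in $\mathcal P$ are formal, not pointwise.

Put $L(s)=U(0,s)LU(s,0)$. For $p=f_1\cdots f_n$, define

$$p_t=U(t,0)\int_{[0,t]^n}\prod_{j}f_j(t-s_j)\;\mathcal T[L(s_1)\cdots L(s_n)]\,d^ns,\tag{6}$$

where $\mathcal T$ places later times to the left. Set $1_t=U(t,0)$ and extend linearly. Let $\|p\|$ be the infimum of $\sum|c|\prod_j(\|L\|\,\|f_j\|_1)$ over all representations $p=\sum c\,f_1\cdots f_n$. This is a submultiplicative seminorm, and $\|p_t\|\le\|p\|$ for all $t$.

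For a row $X=\sum_jv_j^\dagger p_j\in\mathcal P^{1\times d}$, let $X_t=\sum_jv_j^\dagger(p_j)_t$. This operator maps $\mathcal H\otimes\mathcal F$ to $\mathcal F$. For $\xi\in\mathcal H\otimes\mathcal F$, define
$$|X|_\xi=\limsup_{t\to\infty}\|X_t\xi\|,\qquad N_\xi=\{X:|X|_\xi=0\}.$$
Since $X_t$ is uniformly bounded, $|X|_\xi$ is continuous in $\xi$.

Let $\mathcal V$ be the dense space of finite-particle vectors with compactly supported wave functions. For $\psi\in L^2(\mathbb R)$ with support bounded below, put
$$\tilde\psi(s)=-i\int\overline{\psi(x)}\,h(x+s)\,dx .$$
Then $\tilde\psi\in L^1(0,\infty)$, because $\vartheta\in L^2(0,\infty)$. For $\xi\in\mathcal V$, once $\psi_t$ lies to the right of all photons in $\xi$, formula (3) gives

$$a(\psi_t)\,p_t\xi=(\tilde\psi p)_t\,\xi.\tag{7}$$

In particular, $b(t)p_t\xi=(zp)_t\xi$, where $z=\tilde h=-i\gamma$.

Next consider polynomials whose variables are smooth on $[0,\infty)$ with all derivatives integrable. On them, define derivations by $\delta f=f'$ and $\partial f=f(0)$. On the corresponding rows, define

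$$\mathcal KX=\delta X+(\partial X)L-iX(H+zL^\dagger).\tag{8}$$

For a scalar polynomial $p$ we have

$$\mathcal K(pX)=p\,\mathcal KX+(\delta p)X+(\partial p)XL.\tag{9}$$

Differentiating (6) and using (7) gives, for $\xi\in\mathcal V$ and large $t$,

$$\frac{d}{dt}X_t\xi=(\mathcal KX)_t\xi-i\,b^\dagger(t)(XL)_t\xi.\tag{10}$$

Finally, let $z_k=-i\gamma^{(k)}$ and $R=\mathbb C[z_0,z_1,\dots]\subset\mathcal P$. By (K3), the $z_k$ are algebraically independent. Call a character $\alpha$ of $R$ *bounded* if there is $\ell\in L^\infty(0,\infty)$ with $\alpha(z_k)=\int_0^\infty z_k\ell$ for all $k$.

The main theorem rests on three lemmas.

**Lemma 4.** *Let $\xi\in\mathcal H\otimes\mathcal F$.*

*(a) Let $B_t=1$ or $B_t=\Pi_t^\lambda$. If $B_tX_t\xi\to0$, then $B_t(pX)_t\xi\to0$ for every $p\in\mathcal P$. In particular, $N_\xi$ is a $\mathcal P$-module.*

*(b) If $X\in N_\xi\cap R^{1\times d}$, then $XL\in N_\xi$ and $\mathcal KX\in N_\xi$.*

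*(c) If $\xi\ne0$, some bounded character vanishes on every $p\in R$ with $p_t\xi\to0$.*

*Proof.* (a) Take $\psi\in C_c(-\infty,0)$, so that $a=a(\psi_t)$ commutes with $B_t$. For $\xi\in\mathcal V$ and $\eta=B_tX_t\xi$,
$$\|a\eta\|^2\le\|\eta\|\,\|a^\dagger a\eta\|=\|\eta\|\big(\|a^2\eta\|^2+\|\psi\|^2\|a\eta\|^2\big)^{1/2}.$$
By (7), there is a constant $C$ independent of $\xi$ such that
$$\limsup_t\|B_t(\tilde\psi X)_t\xi\|^2\le C\|\xi\|\,\limsup_t\|B_tX_t\xi\|.$$
By continuity this holds for every $\xi$. The functions $\tilde\psi$ are dense in $L^1(0,\infty)$ by Lemma 1. The claim follows for linear $p$, and then for all $p$ by iteration.

(b) For $\xi\in\mathcal V$ and large $t$,
$$\|b^\dagger(t)Y_t\xi\|^2=\|(zY)_t\xi\|^2+\gamma(0)\|Y_t\xi\|^2.$$
So, by (10), $t\mapsto Y_t\xi$ is eventually Lipschitz with constant $O(\|\xi\|)$, for each row $Y$ in the domain of $\mathcal K$. The same is true of $\mathcal KY$. Averaging (10) over $[t,t+\tau]$ therefore gives

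$$|\mathcal KY|_\xi\le\frac2\tau|Y|_\xi+|zYL|_\xi+\gamma(0)^{1/2}|YL|_\xi+C_Y\tau\|\xi\|.\tag{11}$$

This inequality also extends to every $\xi$.

Take $Y=fX$ with $f(s)=e^{-s/\epsilon}$, so that $\|f\|_1=\epsilon$. By (a), $|fX|_\xi=0$. Letting $\tau\to0$ in (11) gives $|\mathcal K(fX)|_\xi=O(\epsilon)$. By (9),
$$\mathcal K(fX)=f\,\mathcal KX-\epsilon^{-1}fX+XL.$$
Hence $|XL|_\xi=O(\epsilon)$, so $XL\in N_\xi$. Now (a) and (11) with $Y=X$ give $\mathcal KX\in N_\xi$.

(c) By (a), $\mathcal I=\{p\in\mathcal P:p_t\xi\to0\}$ is an ideal. For $p\in\mathcal I$,
$$\|\xi\|=\|1_t\xi\|\le\|1-p\|\,\|\xi\|+o(1),$$
so $\|1-p\|\ge1$. The separated completion of $\mathcal P/\mathcal I$ is therefore a nonzero commutative unital Banach algebra, and it has a character. Restricted to $L^1(0,\infty)$, this character is a bounded functional, so it is given by some $\ell\in L^\infty$. ∎

**Lemma 5.** *Let $\varphi$ be a dark state with $L\varphi=\lambda\varphi$. If $\Pi_t^\lambda\varphi^\dagger U(t,0)\xi\to0$, then $\varphi^\dagger U(t,0)\xi\to0$.*

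*Proof.* For $x\ge0$, let $q_x\in\mathcal P$ have linear part $-ih(x+\cdot)$ and scalar part $-g^\lambda(x)$. Then $\|q_x\|\le2\|L\|\vartheta(x)$.

For $\psi\in L^2(0,\infty)$, the operators $a(\psi_t)-\langle\psi,g^\lambda\rangle$ are annihilation operators on $\mathcal F_{[t,\infty)}$ with vacuum proportional to $e(g_t^\lambda)$. By (7), they act on $p_t\eta$, for $\eta\in\mathcal V$ and large $t$, by multiplying $p$ by $\int\overline{\psi(x)}q_x\,dx$. The particle expansion over this vacuum thus reads

$$\|\varphi^\dagger U(t,0)\eta\|^2=\sum_{n\ge0}\frac1{n!}\int_{(0,\infty)^n}\big\|\Pi_t^\lambda\varphi^\dagger(q_{x_1}\cdots q_{x_n})_t\,\eta\big\|^2d^nx.\tag{12}$$

The square root of the right side is a seminorm in $\eta$. It is bounded, uniformly in $t$, by $\|\varphi\|\exp(2\|L\|^2\|\vartheta\|_2^2)\|\eta\|$. By density, the difference of the two sides of (12) tends to zero for every vector $\eta$.

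For $\eta=\xi$, each integrand tends to zero by Lemma 4(a). Dominated convergence completes the proof. ∎

The next lemma is the algebraic core, and it is where (K3) is essential.

**Lemma 6.** *Let $N\subset R^{1\times d}$ be an $R$-submodule that is stable under $\mathcal K$ and under $\Lambda:X\mapsto XL$. Suppose that a bounded character $\alpha$ vanishes on*
$$I_0=\{p\in R:\ pR^{1\times d}\subset N\}.$$
*Then the common null space of the constant rows in $N$ contains a dark state or a nonzero reducing subspace.*

*Proof.* **Step 1: the case of deficient rank.** Let $\mathbb F$ be the fraction field of $R$, and let $\mathcal E=\mathbb FN$. By (9), $\mathcal E$ is stable under $\mathcal K$ and $\Lambda$. Suppose that $\mathcal E\ne\mathbb F^{1\times d}$, and let $X_1,X_2,\dots$ be its basis in reduced row echelon form.

If this basis is not constant, let $z_k$ be the highest variable on which it depends. Then $\mathcal E$ is stable under $\partial/\partial z_{k+1}$. By (8),
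$$\frac{\partial X_j}{\partial z_k}=\frac{\partial(\mathcal KX_j)}{\partial z_{k+1}}\in\mathcal E .$$
This row vanishes in all pivot columns, so it is zero. That contradicts the choice of $k$, so the basis is constant.

For a constant row $v^\dagger\in\mathcal E$, both $v^\dagger L$ and $v^\dagger(H+z_0L^\dagger)$ lie in $\mathcal E$. Differentiating in $z_0$ shows that $v^\dagger L^\dagger$ and $v^\dagger H$ do too. The common null space of $\mathcal E$ in $\mathcal H$ is then a nonzero reducing subspace, as required.

From now on we assume $\mathcal E=\mathbb F^{1\times d}$. Clearing denominators gives $I_0\ne0$.

**Step 2: only finitely many variables are independent modulo $I_0$.** Let $Q=R^{1\times d}/N$ and $I=\sqrt{I_0}$. On operators on $Q$, let $D=[\mathcal K,\cdot\,]$. By (9), $Dp=\delta p+(\partial p)\Lambda$ for $p\in R$, and this operator commutes with $R$ and $\Lambda$.

We adapt a standard argument of differential algebra [18]. Let $p\in I$ and $y=Dp$. Suppose that $p^jy^m=0$ with $j\ge1$. Applying $D$ and multiplying on the left by $y^m$ gives $p^{j-1}y^{2m+1}=0$. Starting from $m=0$, we conclude that $y$ is nilpotent.

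Write $\delta_\lambda=\delta+\lambda\partial$. Every prime ideal of the commutative algebra generated by $R$ and $\Lambda$ on $Q$ contains $y$. It also contains $\Lambda-\lambda$ for some $\lambda\in\operatorname{spec}L$. Hence

$$p\in I\quad\Longrightarrow\quad\prod_{\lambda\in\operatorname{spec}L}\delta_\lambda p\in I.\tag{13}$$

Let $\mathfrak p$ be a minimal prime over $I$. For $p\in\mathfrak p$ there is $\sigma\notin\mathfrak p$ with $\sigma p\in I$. Applying (13) to $\sigma p$ gives $\delta_\lambda p\in\mathfrak p$ for some $\lambda$. A complex vector space is not a finite union of proper subspaces, so one $\lambda$ works for all $p\in\mathfrak p$. Thus $\delta_\lambda$ acts on the fraction field of $R/\mathfrak p$.

Fix $k$ such that $I_0$ contains a nonzero polynomial in $z_0,\dots,z_k$. In that fraction field, some $z_j$ with $j\le k$ is algebraic over $\mathbb C(z_0,\dots,z_{j-1})$. Since $\delta_\lambda z_i-z_{i+1}$ is a constant, the relative algebraic closure of this subfield is $\delta_\lambda$-stable and contains every $z_i$. So $R/\mathfrak p$ has transcendence degree at most $k$.

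It follows that any $k+1$ linearly independent elements $f_0,\dots,f_k$ of $F=\operatorname{span}\{z_0,z_1,\dots\}$ satisfy

$$P(f_0,\dots,f_k)\in I_0\quad\text{for some nonzero polynomial }P.\tag{14}$$

Otherwise some prime over $I$, and hence some minimal one, would avoid the multiplicative set $\mathbb C[f_0,\dots,f_k]\setminus\{0\}$.

**Step 3: commutators lie in the radical.** Fix $0\neq\sigma\in R$. Formula (8) extends $\mathcal K$ to $Q_\sigma=Q[1/\sigma]$. Let $\mathcal B_\sigma$ be the algebra of operators on $Q_\sigma$ generated by $R[1/\sigma]$ and by $\Lambda_j=D^j\Lambda$, $j\ge0$. It is $D$-stable. Let $\mathcal J_\sigma$ be its Jacobson radical. We claim that $\mathcal B_\sigma/\mathcal J_\sigma$ is commutative.

Amitsur's theorem [19] states that the Jacobson radical of a complex algebra of countable dimension consists of nilpotent elements. It applies to $\mathcal B_\sigma$. If $y\in\mathcal J_\sigma$ and $y^n=0$, then
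$$0=D^n(y^n)\equiv n!\,(Dy)^n\pmod{\mathcal J_\sigma}.$$
So $\mathcal J_\sigma+D\mathcal J_\sigma$ is a nil ideal, and it lies in $\mathcal J_\sigma$. Hence $D$ acts on $\mathcal B_\sigma/\mathcal J_\sigma$. We work in this quotient for the rest of the step.

For $f\in F$, we have $Df=f'+f(0)\Lambda$, and therefore

$$[f,\Lambda_{j+1}]=D[f,\Lambda_j]-[f',\Lambda_j]-f(0)[\Lambda,\Lambda_j].\tag{15}$$

Suppose that some $[\Lambda,\Lambda_r]$ is nonzero. Take the least such $r$, and put $C=[\Lambda,\Lambda_r]$. If $f\in F$ vanishes at $0$ to order at least $n$, then

$$[f,\Lambda_j]=0\quad(j\le n+r),\qquad[f,\Lambda_{n+r+1}]=(-1)^{n+1}f^{(n)}(0)\,C.\tag{16}$$

For $n=0$, this follows from (15) and $[f,\Lambda_0]=0$ by induction on $j$. For $n\ge1$, use (15), $f(0)=0$, and the case $n-1$ applied to $f'$.

Let $w$ be any element of the quotient, and put $Y=wC$. Choose $n$ such that $w$ involves only $R[1/\sigma]$ and $\Lambda_0,\dots,\Lambda_n$. The space $F$ is infinite-dimensional and consists of analytic functions. It therefore contains $f_0,\dots,f_k$ with finite orders of vanishing $n\le n_0<\dots<n_k$.

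By (16), these functions commute with $w$ and $Y$. After rescaling the $f_i$, the elements $Z_i=w\Lambda_{n_i+r+1}$ satisfy
$$[f_i,Z_i]=Y,\qquad[f_j,Z_i]=0\quad(j>i).$$

We now use a multivariable form of Jacobson's commutator argument [20]. Suppose that $Y^mP(f)=0$, where $P$ is a nonconstant polynomial. Let $f_i$ be the variable of lowest index that occurs in $P$, and let $P_i\neq0$ be the corresponding partial derivative. Then
$$0=[Y^mP(f),Z_i]=Y^{m+1}P_i(f)+[Y^m,Z_i]\,P(f).$$
Multiplying on the right by $Y^m$ gives $Y^{2m+1}P_i(f)=0$. Starting from (14) with $m=0$, we reach a nonzero constant polynomial after finitely many steps. So $Y$ is nilpotent.

Since $w$ was arbitrary, $C$ generates a nil left ideal. Such an ideal lies in the Jacobson radical, which is zero in the quotient. This contradiction shows that $[\Lambda,\Lambda_j]=0$ for all $j$. The claim now follows from (15) and
$$[\Lambda_{i+1},\Lambda_j]=D[\Lambda_i,\Lambda_j]-[\Lambda_i,\Lambda_{j+1}].$$

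**Step 4: passing to a commutative quotient.** Let $\mathcal C$ be the ideal of $\mathcal B_1$ generated by all commutators. It is $D$-stable, so $\mathcal K$ acts on $Q'=Q/\mathcal CQ$. Let $\mathcal B'$ be the commutative algebra of operators that $\mathcal B_1$ induces on $Q'$.

Suppose that $0\ne\sigma\in R$ annihilates $Q'$. Then $\sigma Q\subset\mathcal CQ$, so Step 3 gives $Q_\sigma=\mathcal J_\sigma Q_\sigma$. Since $Q_\sigma$ is finitely generated, Nakayama's lemma gives $Q_\sigma=0$. Thus $\sigma\in I$ and $\alpha(\sigma)=0$.

So $\alpha$ descends to the image of $R$ in $\mathcal B'$. By the Cayley–Hamilton theorem, $\mathcal B'$ is integral over that image. Hence some prime of $\mathcal B'$ lies over $\ker\alpha$. Choose a minimal prime $\mathfrak q$ inside it.

Minimal primes of a commutative complex algebra are stable under derivations, by the argument of Step 2. The prime $\mathfrak q$ contains $\Lambda-\lambda$ for some eigenvalue $\lambda$, and hence every $\Lambda_j$ with $j\ge1$. Therefore $\mathcal B'/\mathfrak q=R/\mathfrak p$ for a $\delta_\lambda$-stable prime $\mathfrak p\subset\ker\alpha$.

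**Step 5: finding the dark state.** Let $\ell\in L^\infty$ represent $\alpha$. For $t\ge0$, define a character of $R$ by
$$\alpha_t(f)=\int_0^\infty f(s+t)\ell(s)\,ds+\lambda\int_0^tf(s)\,ds,\qquad f\in F.$$
Then $\alpha_0=\alpha$ and $\frac d{dt}\alpha_t(p)=\alpha_t(\delta_\lambda p)$. By (K1), $\alpha_t(p)$ is analytic in $t\in[0,\infty)$. For $p\in\mathfrak p$, all its derivatives vanish at $t=0$, so it vanishes identically. Letting $t\to\infty$, we find that the character defined by
$$\alpha_\infty(f)=\lambda\int_0^\infty f$$
vanishes on $\mathfrak p$. Note that $\alpha_\infty(z)=-i\lambda\Gamma$.

Thus $\alpha_\infty$ extends to a character $\chi$ of $\mathcal B'$, with $\chi(\Lambda)=\lambda$ and $\chi(\Lambda_j)=0$ for $j\ge1$. We have $\chi\circ D=0$ on the generators, so $\mathfrak m=\ker\chi$ is $D$-stable. Since $Q'$ is a faithful finitely generated $\mathcal B'$-module, $\mathfrak mQ'\ne Q'$.

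Let $N'$ be the preimage of $\mathfrak mQ'$ in $R^{1\times d}$. It is a proper $\mathcal K$-stable submodule. It contains $N$, every $X(L-\lambda)$, and every $(p-\alpha_\infty(p))X$. Each row is therefore congruent modulo $N'$ to a constant row. So the constant rows in $N'$ have a nonzero common null space $W$, and $L=\lambda$ on $W$.

If $v^\dagger\in N'$ is constant, then $\mathcal Kv^\dagger\in N'$ gives $v^\dagger(H-i\lambda\Gamma L^\dagger)\in N'$. So $W$ is preserved by $H-i\lambda\Gamma L^\dagger$, which agrees with $H_{\rm eff}$ on $W$. An eigenvector of this operator in $W$ is the required dark state. ∎

We can now state the main result. Let $\mathcal H_D$ be the span of the dark states, let $\mathcal H_A$ be the smallest reducing subspace containing $\mathcal H_D$, and let $\mathcal H_B=\mathcal H_A^\perp$. The projection of a dark state onto a reducing subspace is dark or zero. So $\mathcal H_B$ is also the largest reducing subspace that contains no dark state.

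**Theorem 2 (Subspace Attractivity).** *Let $H=H^\dagger$ and $L$ be arbitrary $d\times d$ matrices, and let $\gamma$ satisfy (K1)–(K3). A subspace $\mathcal H_S$ is attracting for the exact dynamics (2) if and only if*
$$\mathcal H_S\supset\mathcal H_D\oplus\mathcal H_B.$$
*In that case $(1-P_S)U(t,0)\xi\to0$ for every initial vector $\xi\in\mathcal H\otimes\mathcal F$.*

*Proof.* Apply Lemmas 4 and 6 to $N=N_\xi\cap R^{1\times d}$. They give the following statement for any subspace $T\subset\mathcal H$:

$(\ast)$ If $\xi\ne0$ and $u^\dagger U(t,0)\xi\to0$ for all $u\perp T$, then $T$ contains a dark state or a nonzero reducing subspace.

**Sufficiency.** The evolution preserves $\mathcal H_A\otimes\mathcal F$ and $\mathcal H_B\otimes\mathcal F$. With $P_D$ the projection onto $\mathcal H_D$, it is enough to prove

$$(1-P_D)U(t,0)\xi\to0\qquad\text{for all }\xi\in\mathcal H_A\otimes\mathcal F.\tag{17}$$

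Let $\mathcal M\subset\mathcal H_A\otimes\mathcal F$ be the closed span of the spaces $U(0,t)\mathcal G_\varphi(t)$, over all $t\ge0$ and all dark states $\varphi$. By Lemma 3 and density, (17) holds on $\mathcal M$.

Let $\xi\in\mathcal H_A\otimes\mathcal F$ be orthogonal to $\mathcal M$. Then $\Pi_t^\lambda\varphi^\dagger U(t,0)\xi=0$ for every $t\ge0$ and every dark state $\varphi$. By Lemma 5, $\varphi^\dagger U(t,0)\xi\to0$. So $u^\dagger U(t,0)\xi\to0$ for all $u$ orthogonal to $T=\mathcal H_A\ominus\mathcal H_D$.

The space $T$ contains no dark state. A reducing subspace of $T$ is orthogonal to $\mathcal H_D$, hence to $\mathcal H_A$, so it is zero. By $(\ast)$, $\xi=0$. Thus $\mathcal M=\mathcal H_A\otimes\mathcal F$, which proves (17).

**Necessity.** Let $\mathcal H_S$ be attracting. Decompose $\mathcal H_B$ into minimal reducing subspaces $W$. For $0\ne v\in W$, apply $(\ast)$ with $\xi=v\otimes\Omega$ and $T=W\cap\mathcal H_S$. Since $W$ contains no dark state, minimality gives $T=W$. Hence $\mathcal H_B\subset\mathcal H_S$.

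Now let $u\perp\mathcal H_S$. Let $P_\lambda$ be the projection onto the span of the dark states with $L$-eigenvalue $\lambda$. We must show that $w=P_\lambda u$ is zero.

By Lemma 2, $P_\lambda=q(L)P_D$ for a polynomial $q$. For $v\in\mathcal H_D$ we have $u^\dagger\in N_{v\otimes\Omega}$, so $u^\dagger q(L)\in N_{v\otimes\Omega}$ by Lemma 4(b). Together with (17), this gives

$$w^\dagger U(t,0)(v\otimes\Omega)\to0.\tag{18}$$

Since $\mathcal H_D$ is finite-dimensional, the convergence is uniform for bounded $v$.

Suppose that $w\ne0$. Write $w=\sum_Ew_E$ as an orthogonal sum of dark states with eigenvalues $(\lambda,E)$, and put $w(t)=\sum_Ee^{it\operatorname{Re}E}w_E$. All these $E$ have the same imaginary part. So (5) gives
$$U(t,0)\big(w(t)\otimes e(g^\lambda)\big)=w\otimes\eta(t),\qquad\|\eta(t)\|=\|e(g^\lambda)\|.$$
By unitarity and (18),
$$\|w\|^2=\langle w(t)\otimes e(g^\lambda),\,w(t)\otimes\Omega\rangle=\langle\eta(t),\,w^\dagger U(t,0)(w(t)\otimes\Omega)\rangle\to0.$$
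This is a contradiction, so $\mathcal H_D\subset\mathcal H_S$. ∎

**Corollary 1.** *Assume (K1)–(K3).*

*(a) If a subspace spanned by dark states is attracting for the Lindblad equation (4), then it is attracting for the exact dynamics (2).*

*(b) For $d\ge2$, a pure state $\varphi$ is attractive if and only if $L\varphi=0$, $\mathcal H_D=\mathbb C\varphi$, and no proper reducing subspace contains $\varphi$.*

*(c) Suppose that there is no dark state and no reducing subspace other than $0$ and $\mathcal H$. Then no proper subspace is attracting. Moreover, whenever $\rho(t)$ converges, its limit has full rank.*

*Proof.* (a) Dark states are stationary for (4), so the subspace equals $\mathcal H_D$. The space $\mathcal H_B$ is invariant for (4) and orthogonal to $\mathcal H_D$, so it is zero. Theorem 2 now applies.

(b) By Theorem 1, an invariant pure state is dark. By Theorem 2, a dark state is attracting exactly when $\mathcal H_D=\mathbb C\varphi$ and $\mathcal H_B=0$. If $\lambda=0$, it is invariant. If $\lambda\ne0$, the proof of Theorem 1 shows that invariance makes $\mathbb C\varphi$ reducing, which contradicts $\mathcal H_B=0$.

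(c) Here $\mathcal H_B=\mathcal H$. For the last claim, apply $(\ast)$ to a pure component of $\rho(0)$, with $T$ the support of the limit. ∎

**Remark 1.** The criterion can be checked by linear algebra on $d\times d$ matrices. If $L$ is nilpotent, as lowering operators are, the dark states are the eigenvectors of $H$ in $\ker L$. The attracting subspaces are then the same for all kernels satisfying (K1)–(K3), and in particular for all nonzero coupling strengths.

## V. Examples

**Example 1 (memory destroys attractivity).** On three levels, take
$$H=|0\rangle\langle1|+|1\rangle\langle0|,\qquad L=|0\rangle\langle1|+|1\rangle\langle2|.$$
Under (4), $\dot\rho_{22}=-2\operatorname{Re}\Gamma\,\rho_{22}$, so $\operatorname{span}\{|0\rangle,|1\rangle\}$ is attractive.

However, $L$ and $L^\dagger$ generate all matrices, and $\ker L=\mathbb C|0\rangle$ contains no eigenvector of $H$. By Corollary 1(c), no proper subspace is attracting for any kernel satisfying (K1)–(K3), however short the memory. Physically, the drive can re-excite the atom before an emitted photon has left, and reabsorption then populates $|2\rangle$.

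**Example 2 (memory creates attractivity).** Add a level $|3\rangle$ with $H|3\rangle=0$, and take
$$L=|0\rangle\langle1|+(|1\rangle+|3\rangle)\langle2|.$$
Under (4), $\operatorname{span}\{|0\rangle,|1\rangle\}$ is still invariant, so $|3\rangle$ is not attractive.

But $|3\rangle$ is the only dark state, and applying $L^\dagger$ and then powers of $L$ to it spans the whole space. By Corollary 1(b), $|3\rangle$ is attractive for every kernel satisfying (K1)–(K3). So the converse of Corollary 1(a) is false.

**Example 3 (assumption (K3) cannot be dropped).** On five levels, take
$$H=|1\rangle\langle2|-|0\rangle\langle1|-|2\rangle\langle3|+\text{h.c.},$$
$$L=|0\rangle\langle1|+|1\rangle\langle2|+\tfrac i2|0\rangle\langle2|+(|0\rangle+|4\rangle)\langle3|.$$
Here $L$ is nilpotent with kernel $\operatorname{span}\{|0\rangle,|4\rangle\}$, so $|4\rangle$ is the only dark state. Applying $L^\dagger$ and then powers of $H$ to it spans the whole space. Thus $|4\rangle$ is attractive for $\gamma(t)=e^{-|t|-\epsilon t^2}$, for every $\epsilon>0$.

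At $\epsilon=0$, (K1) and (K2) hold, but $J$ is a Lorentzian. By the pseudomode equivalence [21], (2) is then exactly the system marginal of
$$\dot\varrho=G\varrho+\varrho G^\dagger+2c\varrho c^\dagger,\qquad G=-i(H+Lc^\dagger+L^\dagger c)-c^\dagger c,$$
where $c$ is one bosonic mode that starts in its vacuum. Write $|j,n\rangle$ for level $j$ with $n$ photons, and put $\zeta=|0,1\rangle+|2,0\rangle$. Direct computation gives
$$G|0,0\rangle=i|1,0\rangle,\qquad G|1,0\rangle=i|0,0\rangle-i\zeta,$$
$$G\zeta=-2i|1,0\rangle-\tfrac12\zeta,\qquad c\,\zeta=|0,0\rangle.$$
So $\operatorname{span}\{|0,0\rangle,|1,0\rangle,\zeta\}$ is preserved by $G$ and $c$. A system that starts in $|0\rangle$ never populates $|4\rangle$.

## VI. Conclusion and Future Work

For one coupling operator and a vacuum field satisfying (K1)–(K3), we have determined all attracting subspaces of the exact dynamics at every coupling strength. Within this class, the result answers the question raised in [5] about the effects of memory. Markovian preparation of dark states survives. Within an irreducible block, the other Markovian traps are not attracting. Example 3 shows that replacing a kernel by a nearby exponential can change the long-time answer.

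We have not characterized invariance for arbitrary subspaces, and the proof gives no rate of convergence. Other open problems are to treat several coupling operators, to allow zeros of the spectral density, and to classify the additional traps that rational spectra permit.
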